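# Exact Round–Sample Exponents for Max-Quantile Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the PAC problem of finding the arm with the largest $\lambda$-quantile when the samples have to be collected in $r$ batches. For $K$ arms, tolerance $\epsilon$ and error probability $\delta$, let $M=\min\{K,(\lambda/\epsilon)^2\}$ and $\beta=\ln\ln(1/\delta)/\ln M$. For $\lambda\le1/2$, we show that batching multiplies the gap-dependent sample complexity of David and Shimkin by $M^{\alpha_r(\beta)}$ in the worst case, up to factors polynomial in $r$ and $\ln K$. The exponent is given by an explicit recursion for every $r$ and $\beta$. For $\beta=0$ its values are $1,1,\frac23,\frac47,\frac{12}{23},\frac9{19},\dots$, and they are asymptotic to $1/\sqrt r$, whereas the exponent $1/r$ is attainable for means.

## 1 Introduction

In the quantile version of the multi-armed bandit problem, an agent samples from $K$ unknown distributions and has to return one whose $\lambda$-quantile is nearly maximal. The tolerance $\epsilon$ applies to the level of the quantile, so no assumption on the scale of the rewards is needed. David and Shimkin [4] showed that their Max-Q algorithm solves this problem with about $H\ln(1/\delta)$ samples, where
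$$H=\sum_{k}\frac{\lambda}{\max(\epsilon,\Delta_k)^2}$$
and $\Delta_k$ is the probability mass that arm $k$ lacks at or above the optimal quantile. For $\lambda\le1/2$ they gave instances with a matching lower bound, by reducing the problem to a Bernoulli bandit.

In this paper we ask how close one can come to this bound with only $r$ rounds of feedback. Max-Q makes a decision after every sample, and its doubled version may still make order $K\ln(\lambda/\epsilon)$ decisions.

For means, the corresponding question has been studied extensively [2, 5, 7, 8, 13, 14]. Elimination on a geometric grid loses a factor $\epsilon^{-2/r}$, up to logarithms [5]. Roughly $\ln(1/\epsilon)$ rounds are necessary and sufficient for a polylogarithmic loss [5, 13], and three rounds suffice in expectation as $\delta\to0$ [7].

For quantiles, the PAC problem was introduced in [12], and later algorithms were given in [6, 11]. Elimination algorithms such as those of [11] can be run in geometrically growing epochs. However, the gap in [11] perturbs the levels of both compared arms, and it can be of order $\epsilon$ when $\Delta_k=\lambda$. Such guarantees therefore do not yield the bound $H$. To our knowledge, the trade-off between rounds and samples for this bound has not been determined.

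We determine the exponent of this trade-off for every number of rounds and every confidence level. It differs from what the Bernoulli reduction suggests. For example, consider medians with $K\ge\epsilon^{-2}$ and constant $\delta$. Up to logarithms, a second round is of no help, three rounds lose $\epsilon^{-4/3}$, and four rounds lose $\epsilon^{-8/7}$. Thus four rounds for medians achieve less than two rounds for means. The lower bound allows adaptive batch sizes, and for medians it holds even with Gaussian arms. The matching algorithms only compare rewards.

Several ingredients are borrowed. The order-statistic index and the stopping rule follow [4]. Sampling in inverse proportion to rank appears in [3, 1], and exploring at low confidence before verifying appears in [9, 7]. Priors with many gap scales, and chains of increasingly hard instances, were used for round lower bounds in [13] (see also [14]). Here we stack several such priors at different reward values, so that each one hides whether the next one matters, and we solve the resulting scheduling problem exactly.

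Section 2 defines the model and the exponents. Section 3 proves the lower bound, and Section 4 gives two algorithms and their analysis. Section 5 evaluates the exponents, and Section 6 concludes.

## 2 Model Definition

There are $K\ge2$ arms. Arm $k$ produces i.i.d. real rewards, distributed as $X_k$ with CDF $F_k$, independently of the other arms. Throughout, $0<\epsilon<\lambda<1$ and $0<\delta\le0.15$. Following [4], we set
$$Q_k(u)=\inf\{x:F_k(x)>1-u\},\qquad x^*=\max_kQ_k(\lambda),\qquad \Delta_k=\lambda-P(X_k\ge x^*).$$
The function $Q_k$ is non-increasing, with $Q_k(0)=+\infty$, and
$$Q_k(u)\ge x\iff P(X_k\ge x)\ge u. \tag{1}$$
Arm $k$ is *$\epsilon$-optimal* if $Q_k(\lambda-\epsilon)\ge x^*$, or equivalently $\Delta_k\le\epsilon$. An algorithm is *$(\epsilon,\delta)$-correct* if, on every instance, it returns an $\epsilon$-optimal arm with probability at least $1-\delta$.

We use the notation
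$$h=\frac{\lambda}{\epsilon^2},\qquad N=\frac{\lambda^2}{\epsilon^2},\qquad M=\min\{K,N\},\qquad \ell=\ln\frac1\delta,\qquad\beta=\frac{\ln\ell}{\ln M}.$$
Every arm contributes between $1/\lambda=h/N$ and $h$ to $H$, and an optimal arm contributes $h$. Hence
$$Kh/M\le H\le Kh. \tag{2}$$

In each *round*, the algorithm chooses how many samples to take from every arm, and then observes them all. Its choices may be randomized and may depend on all earlier rounds. The total number of samples is denoted by $T$.

**Definition 1.** *The overhead of an algorithm is the supremum of $E[T]/(H\ell)$ over all instances. We denote by $\rho_r$ the infimum of the overheads of the $(\epsilon,\delta)$-correct algorithms that, on every instance, stop within $r$ rounds with probability at least $3/4$.*

The weak requirement on the rounds strengthens the lower bound. Our first algorithm always stops within $r$ rounds. The second uses one additional round with probability at most $1/(2K)$.

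**Definition 2.** *For $a\ge0$ and $t=1,2,\dots$, define recursively*
$$I_t=\Big\{y\in[0,1]:\ \sum_{i<t}(y-c_i)_+\le y\Big\},\qquad y_t=\max I_t,\qquad c_t=y_t-a, \tag{3}$$
*where $z_+=\max(z,0)$ and $\max\emptyset=0$. Writing $y_t(a)$ for $y_t$, let*
$$\alpha_r(\beta)=\inf\{\alpha\ge0:\ y_r(\alpha+\beta)\le\alpha\},\qquad \alpha_r=\alpha_r(0).$$

The set $I_t$ is empty if $c_i<0$ for some $i<t$. Otherwise it equals $[0,y_t]$, by convexity. It shrinks as $t$ grows and, by induction on $t$, as $a$ grows. So $y_t$ and $c_t$ are non-increasing in both $t$ and $a$. In particular, $y_r(\alpha+\beta)\le\alpha$ for every $\alpha>\alpha_r(\beta)$.

To interpret (3), write $H=KhM^{-y}$, and suppose that round $i$ uses about $KhM^{-c_i}$ samples. It turns out that this round makes progress $(y-c_i)_+$ toward a required total of $y$. So $y_t$ describes the easiest instance that may still be unsolved before round $t$, and the choice $c_t=y_t-a$ spends $M^a$ times its complexity.

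## 3 Lower Bound

**Theorem 1.** *There is a universal constant $c>0$ such that, for $\lambda\le1/2$, $r\ge1$ and $K\ge800(r+1)^5$,*
$$\rho_r\ge c\,r^{-14}M^{\alpha_r(\beta)}.$$

The proof uses the following continuous distributions. For $j\ge1$ and $0\le g\le\lambda$, a reward from $\nu_{j,g}$ is uniform on $[3^{-j},2\cdot3^{-j}]$ with probability $\lambda-g$, and is uniform on $[-2,-1]$ otherwise. The next example shows the property that separates quantiles from means.

*Example 1.* Let $K=N\ge4$. Suppose that one arm has distribution $\nu_{1,g}$ and the others have distribution $\nu_{2,0}$. If $g=0$, the other arms have gap $\lambda$, so $H<2h$. If $g=2\epsilon$, the other arms are all optimal, so $H>(K-1)h$. Moving mass $2\epsilon$ in one arm thus changes $H$ by a factor of order $K$. In contrast, moving one mean by $2\epsilon$ changes the corresponding sum for means by a factor of at most 9.

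*Proof (Theorem 1).* Let
$$\Gamma(e)=\min\{\lambda,\,2\epsilon M^{e/2}\},\qquad e\in[0,1].$$
Then $\Gamma(e)>\epsilon$. Since $\epsilon\sqrt M\le\lambda$, we also have $\lambda/\Gamma(e)^2\le hM^{-e}$.

A *null instance* consists of one *safe* arm, uniform on $[-1,0]$, and of other arms divided into numbered blocks. Each arm of block $j$ has a distribution $\nu_{j,g}$, with its own parameter $g>\epsilon$. To *plant* an arm of block $j$ is to replace its distribution by $\nu_{j,0}$. We need three facts.

- **(a)** In a null instance, only the safe arm is $\epsilon$-optimal.
- **(b)** If one arm of block $j$ is planted, it is the only $\epsilon$-optimal arm. Every other arm of blocks $1,\dots,j$ has gap equal to its parameter $g$, and all the remaining arms have gap $\lambda$.
- **(c)** $KL(\nu_{j,\Gamma(e)}\,\|\,\nu_{j,0})\le8M^e/h$.

Facts (a) and (b) hold because $x^*=-\lambda$ and $x^*=3^{-j}$, respectively. Fact (c) follows from the bound $\mathrm{kl}(\lambda-g,\lambda)\le g^2/(\lambda(1-\lambda))$ on the Bernoulli divergence.

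We first record a change of measure. Suppose that a procedure returns the safe arm with probability $p\ge0.45$ on a null instance, and with probability $p'\le\delta$ after an arm $k$ with parameter $\Gamma(0)$ is planted. Let $C_k$ be the number of samples from that arm. The chain rule and data processing, as in [10, Lemma 1], give
$$\frac8h\,E[C_k]\ge\mathrm{kl}(p,p')\ge0.45\,\ell-\ln2\ge0.08\,\ell,$$
where the expectation is taken on the null instance. Hence
$$E[C_k]\ge h\ell/100. \tag{4}$$
Applying this with $K-1$ such arms gives $\rho_r\ge1/200$. This settles the case $\alpha_r(\beta)=0$.

Now fix $0\le\alpha<\alpha_r(\beta)$, and take $y_t,c_t$ from (3) with $a=\alpha+\beta$. Then $y_r>\alpha\ge0$, so $y_j\in I_j$ for every $j\le r$. Put
$$R=r+1,\qquad\gamma=\frac1{20R^2},\qquad A=\frac{2R}{\gamma^2},\qquad\eta=\frac{\gamma^2}4,\qquad\theta=\frac{\gamma\eta}{2R}.$$
The assumption on $K$ says that $K\ge A$. Suppose that an algorithm as in Definition 1 has overhead
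$$\rho\le\frac{\theta M^\alpha}{10AR^2}. \tag{5}$$
We derive a contradiction. The coefficient of $M^\alpha$ in (5) is a constant times $R^{-14}$, so the theorem will follow by letting $\alpha\uparrow\alpha_r(\beta)$.

**The prior.** Form $R$ blocks of $K'=\lfloor(K-1)/R\rfloor\ge K/(2R)$ arms each. One further arm is safe, and any leftover arms have distribution $\nu_{R+1,\lambda}$. All arms of block $R$ have parameter $\Gamma(0)$. For $j\le r$ and $0\le t<j$, define
$$e_{j,t}=y_j-\sum_{i\le t}(y_j-c_i)_+,\qquad q_{j,t}=\min\{1,\,AM^{e_{j,t}-y_j}\}.$$
Both are non-increasing in $t$, and $q_{j,0}=1$. Since $y_j\in I_j$, we have $e_{j,t}\in[0,1]$.

Each arm $k$ of block $j\le r$ receives an independent variable $U_k$, uniform on $[0,1]$ and hidden from the algorithm. Let $D_{k,t}=\{U_k\le q_{j,t}\}$. The parameter of the arm is $\Gamma(e_{j,s})$, where $s$ is the largest $t<j$ for which $D_{k,t}$ holds. We write $P$ for probability under this random null instance, and $P_k$ for probability after arm $k$ is planted.

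Suppose that $k$ lies in block $j\le r$, and consider $H$ under $P_k$. By (b), an unplanted arm of block $i\le j$ contributes in expectation at most
$$\sum_{t<i}q_{i,t}\,hM^{-e_{i,t}}\le rAhM^{-y_i}\le rAhM^{-y_j}.$$
Any other unplanted arm contributes $1/\lambda\le h/M$, and the planted arm contributes $h\le Kh/M$. Therefore
$$E_k[H]\le RAKhM^{-y_j}. \tag{6}$$

**Truncation.** Let $b_t=\theta KhM^{-c_t}$, which is non-decreasing in $t$. Modify the algorithm so that it aborts without an answer just before round $t$, either if $t>r$ or if that round would bring the total number of samples above $b_t$. Let $\mathcal F_t$ be generated by the internal randomness and the observations of the first $t$ rounds of this truncated algorithm.

For $j\le r$, let $Z_j\in\mathcal F_{j-1}$ be the event that it aborts just before round $j$. On $Z_j$, the original algorithm has $T>b_j$. Recall that $\ell=M^\beta$. For $k$ in block $j$, Markov's inequality together with (5) and (6) gives
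$$P_k(Z_j)\le\frac{\rho\ell\,E_k[H]}{b_j}\le\frac{\rho RA}{\theta M^\alpha}\le\frac1{10R}.$$
By Lemma 1 below, $P(Z_j)\le1/(10R)+2j\gamma$. Consequently,
$$\sum_{j\le r}P(Z_j)\le0.1+rR\gamma\le0.15.$$

By (a), the truncated algorithm returns the safe arm with $P$-probability at least $3/4-\delta-0.15\ge0.45$. Fix values of the variables $U_k$ for which this lower bound holds conditionally. By (b), inequality (4) applies to the truncated algorithm and to every arm of block $R$. Its expected number of samples is therefore at least
$$K'h\ell/100\ge Kh\ell/(200R).$$
On the other hand, since $y_r>\alpha$, it never takes more than
$$b_r=\theta KhM^{\alpha+\beta-y_r}\le\theta Kh\ell$$
samples. As $\theta<1/(200R)$, this is a contradiction. □

It remains to show that a planted arm in block $j$ stays undetected for $j-1$ rounds.

**Lemma 1.** *In the construction above, let $j\le r$, and let $\bar P_j$ be the average of $P_k$ over the arms of block $j$. Then $|\bar P_j(Z)-P(Z)|\le2j\gamma$ for every $Z\in\mathcal F_{j-1}$.*

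*Proof.* We omit the index $j$ from $e_{j,t}$ and $q_{j,t}$. Let $C_k(t)$ be the number of samples taken from arm $k$ in the first $t$ rounds. For $0\le t<j$, set
$$m_t=\eta hM^{-e_t},\qquad G_{k,t}=\{C_k(t)\le m_t\}.$$
The event $G_{k,0}$ is certain. For $t\ge1$ we have $G_{k,t}\in\mathcal F_{t-1}$, because a round is planned before it is observed.

For $Z\in\mathcal F_t$, the event $Z\cap G_{k,t}$ is determined by the internal randomness, the reward sequences of the other arms, and the first $\lfloor m_t\rfloor$ rewards of arm $k$. Compare the laws of these variables under $P(\cdot\mid U_k=u)$, where $u\le q_t$, and under $P_k$. Only the rewards of arm $k$ differ in law. By (c), the divergence is at most $8m_tM^{e_t}/h=8\eta$. Pinsker's inequality and averaging over $u$ give
$$P_k(Z\cap G_{k,t})\le P(Z\mid D_{k,t})+\gamma. \tag{7}$$

For $1\le t<j$, apply (7) at time $t-1$ to $Z=G_{k,t}^c$. This yields
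$$P_k(G_{k,t}^c)\le P_k(G_{k,t-1}^c)+\gamma+\frac{P(G_{k,t}^c)}{q_{t-1}}.$$
Because of the truncation, at most $b_t/m_t$ arms violate $G_{k,t}$. Also, $q_{t-1}\ge M^{e_{t-1}-y_j}$. The average of the last term over the block is thus at most
$$\frac{b_t}{m_tK'q_{t-1}}\le\frac{2R\theta}{\eta}\,M^{y_j-c_t-(e_{t-1}-e_t)}\le\gamma,$$
since $e_{t-1}-e_t=(y_j-c_t)_+$. By induction, the average of $P_k(G_{k,j-1}^c)$ is at most $2(j-1)\gamma$.

Finally, let $W=(K'q_{j-1})^{-1}\sum_k\mathbf 1_{D_{k,j-1}}$, with the sum taken over block $j$. Averaging (7) at time $j-1$ gives
$$\bar P_j(Z)\le E[W\mathbf 1_Z]+(2j-1)\gamma.$$
Since $K\ge A$ and $K\ge M$,
$$K'q_{j-1}\ge\frac{\min\{K,\,AK/M\}}{2R}\ge\gamma^{-2}.$$
So $W$ has mean 1 and variance at most $\gamma^2$, and $E[W\mathbf 1_Z]\le P(Z)+\gamma$. Applying the resulting bound to $Z$ and to its complement proves the lemma. □

*Remark 1.* For $\lambda=1/2$ and $\epsilon\le1/4$, Theorem 1 also holds when the arms are restricted to be Gaussian. Put $\sigma_j=(\epsilon/2)^j$, and take
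$$\nu_{j,g}=\mathcal N(-4g\sigma_j,\sigma_j^2)\ \text{ for }g\ge2\epsilon,\qquad\nu_{j,0}=\mathcal N(\epsilon\sigma_j,\sigma_j^2),$$
with safe arm $\mathcal N(0,\sigma_{R+1}^2)$. The normal CDF satisfies $\Phi(4g)-\frac12\ge0.95g$ on $[0,\frac12]$. So (a) and (b) hold, with gaps at least $0.95$ times the stated ones. The divergence in (c) becomes $(4g+\epsilon)^2/2\le11g^2$, where $g=\Gamma(e)$. Only the numerical constants of the proof change.

## 4 Algorithms

We give two algorithms. The first matches Theorem 1, up to factors polynomial in $r$ and $\ln K$, when $\ell$ is polylogarithmic in $K$. The second adds a verification round and matches it for all $\delta$.

Both use the following estimate. Fix $L\ge1$ and $0\le u<v\le\lambda$. The *$[u,v]$-estimate* of arm $k$ is the $\lceil C(u+v)/2\rceil$-th largest among
$$C=\left\lceil\frac{10\lambda L}{(v-u)^2}\right\rceil$$
of its rewards. It is *valid* if it lies between $Q_k(v)$ and $Q_k(u)$. By Lemma 2 below, it is invalid with probability at most $2e^{-L}$.

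### 4.1 The Batched Max-Q Algorithm

Define a set of *depths* and their resolutions by
$$\mathcal D=\{N4^{-i}:\ i=0,1,\dots,\lfloor\log_4M\rfloor\},\qquad g(n)=\lambda/\sqrt n.$$
For $n\in\mathcal D$, let $V_k(n)$ be the $[\lambda-\frac23g(n),\,\lambda-\frac13g(n)]$-estimate computed from the first rewards of arm $k$. It uses $\lceil90Ln/\lambda\rceil\le91Ln/\lambda$ samples.

Max-Q samples only the arm with the largest index. Algorithm 1 samples every arm, to a depth that is inversely proportional to the rank of its index.

---

**Algorithm 1** Batched Max-Q

1. **Input:** $\lambda$, $\epsilon$, $a\ge0$ and $L\ge1$. Compute $c_t$ from (3), and put $B_t=KNM^{-c_t}$.
2. **Initialization:** $t=1$. Every arm has depth $n(k)=0$ and index $V^k=+\infty$.
3. Order the arms by decreasing index. For the arm in position $i$, raise $n(k)$ to the smallest element of $\mathcal D$ that is at least $\min\{N,B_t/i\}$, unless it is already larger.
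4. In one round, take the missing samples and set $V^k=V_k(n(k))$ for all $k$.
5. If an arm with maximal index has depth $N$, return it. Otherwise increase $t$ by one and go to step 3.

---

**Theorem 2.** *Let $\alpha\ge0$ satisfy $y_r(\alpha)\le\alpha$. With $a=\alpha$ and $L=\ln(2K^3/\delta)$, Algorithm 1 is $(\epsilon,\delta)$-correct, always stops within $r$ rounds, and satisfies*
$$E[T]\le455\,rL(1+\ln M)\,M^\alpha H.$$

The proof follows the arms whose index is still at least $x^*$. The algorithm cannot recognize this set, but the set always occupies the top positions. A round whose budget exceeds $H$ by some factor therefore reduces our bound on the size of the set by the same factor.

*Proof (Theorem 2).* We first analyze the algorithm for arbitrary $a$ and $L$. Think of the reward sequences as drawn in advance, and let $\mathcal G$ be the event that all the estimates $V_k(n)$ are valid. Since $|\mathcal D|\le K$,
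$$P(\mathcal G^c)\le2K^2e^{-L}. \tag{8}$$
Put
$$n_k=\frac{\lambda^2}{\max(\epsilon,\Delta_k)^2},\qquad S=\sum_kn_k=\lambda H.$$
By (2), $S=KNM^{-y}$ for some $y\in[0,1]$.

Assume that $\mathcal G$ holds, and call arm $k$ *live* if $V^k\ge x^*$. An optimal arm is always live, and so is any arm with maximal index. An arm that is not live never becomes live again, because
$$V_k(4n)\le Q_k\big(\lambda-\tfrac13g(n)\big)\le V_k(n).$$
Moreover, by (1) and since $\epsilon\le g(n)$,
$$V_k(n)\ge x^*\quad\Longrightarrow\quad\Delta_k\le g(n)\quad\Longrightarrow\quad n\le n_k. \tag{9}$$
As $g(N)=\epsilon$, the returned arm is $\epsilon$-optimal.

Define
$$d_t=NM^{-y+\sum_{i\le t}(y-c_i)_+}.$$
We claim that if the algorithm has not stopped after $t$ rounds, then $d_t\le N$ and at most $S/d_t$ arms are live. For $t=0$ this holds because $S/d_0=K$. Suppose that it holds for $t-1$. If $y\le c_t$, then $d_t=d_{t-1}$ and the claim persists.

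If $y>c_t$, then at the start of round $t$ every live arm has position at most $S/d_{t-1}$. It is therefore sampled to depth at least
$$\min\{N,\,d_{t-1}B_t/S\}=\min\{N,d_t\}.$$
If $d_t\ge N$, all live arms reach depth $N$, and the algorithm stops. Otherwise, (9) shows that every arm that remains live has $n_k\ge d_t$, and there are at most $S/d_t$ such arms. This proves the claim.

The inequality $d_{t-1}\le N$ says exactly that $y\in I_t$. Thus, on $\mathcal G$,
$$\text{no stop in the first }t-1\text{ rounds}\quad\Longrightarrow\quad KNM^{-y_t}\le S. \tag{10}$$
In particular, $B_t\le M^aS$ in every round that is played.

Since $B_t/i\ge N/M$, the rounding in step 3 increases a depth by a factor of at most 4. Also, since $KN/B_t\le M$,
$$\sum_{i=1}^K\min\{N,B_t/i\}\le\int_0^K\min\{N,B_t/s\}\,ds\le B_t(1+\ln M).$$
Hence, on $\mathcal G$, the number of samples in each round is at most
$$364\,L(1+\ln M)\,M^aH. \tag{11}$$
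Whether or not $\mathcal G$ holds, the total number of samples is at most $91LKN/\lambda\le91LKH$.

For the parameters in the theorem we have $c_r\le0$. So round $r$, if it is reached, brings every arm to depth $N$, and the algorithm stops. By (8), $P(\mathcal G^c)\le\delta/K$, which gives correctness. The event $\mathcal G^c$ contributes at most $91LH$ to $E[T]$, and (11) bounds the rest. □

The concentration bound used above is a variant of [4, Lemma 1].

**Lemma 2.** *A $[u,v]$-estimate is invalid with probability at most $2e^{-L}$.*

*Proof.* Put $w=v-u$. A reward is at least $Q_k(v)$ with probability at least $v$, and it exceeds $Q_k(u)$ with probability at most $u$. If the estimate is below $Q_k(v)$, then fewer than $C(v-w/2)$ rewards are at least $Q_k(v)$. If it is above $Q_k(u)$, then at least $C(u+w/2)$ rewards exceed $Q_k(u)$. We compare these counts with binomial variables with success probabilities $v$ and $u$. Since $u,v,w\le\lambda$, Bernstein's inequality bounds each of the two probabilities by
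$$\exp\left(-\frac{(Cw/2)^2}{2(C\lambda+Cw/6)}\right)\le\exp\left(-\frac{Cw^2}{10\lambda}\right)\le e^{-L}.\qquad\square$$

### 4.2 The Verified Max-Q Algorithm

For small $\delta$, it is wasteful to run every round at full confidence. Algorithm 2 searches at a confidence level that does not depend on $\delta$, and uses the saved factor $\ell=M^\beta$ to increase the depths. It then checks its candidate with fresh samples.

---

**Algorithm 2** Verified Max-Q

1. **Input:** $\lambda,\epsilon,\delta,r$ and $\alpha\ge0$. Put $L_0=\ln(8K^3)$ and $L_1=\ln(8K^2/\delta)$.
2. Run Algorithm 1 with $a=\alpha+\beta$ and $L=L_0$ for at most $r-1$ rounds. If it has not stopped, go to step 5.
3. Let $j$ be the returned arm. For $k\ne j$, let $\hat n_k$ be the smallest $n\in\mathcal D$ with $V_k(n)\le V_j(N)$.
4. In one round, with fresh samples and $L=L_1$, compute the $[\lambda-\epsilon,\lambda-\frac23\epsilon]$-estimate $W_j$ of arm $j$, and the $[\lambda-\frac13g(\hat n_k),\lambda]$-estimate $W_k$ of each arm $k\ne j$. If $W_j\ge W_k$ for all $k$, return $j$.
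5. In one round, with fresh samples and $L=L_1$, compute the $[\lambda-\epsilon,\lambda]$-estimate of every arm. Return an arm with the largest estimate.

---

Step 3 needs no new samples: arm $j$ has maximal index, so $\hat n_k\le n(k)$.

**Theorem 3.** *Let $\alpha\ge0$ satisfy $y_r(\alpha+\beta)\le\alpha$. Algorithm 2 is $(\epsilon,\delta)$-correct. It stops within $r$ rounds with probability at least $1-1/(2K)$, and always within $r+1$ rounds. For a universal constant $C_0$,*
$$E[T]\le C_0\,r(\ln K)^2\,M^\alpha H\ln(1/\delta).$$

*Proof.* Let $\mathcal G'$ be the event that all the estimates computed in steps 4 and 5 are valid. Applying Lemma 2 conditionally on the preceding rounds gives
$$P(\mathcal G'^c)\le4Ke^{-L_1}=\frac{\delta}{2K}.$$
Suppose that $\mathcal G'$ holds. If step 4 returns $j$, then
$$Q_j(\lambda-\epsilon)\ge W_j\ge W_k\ge Q_k(\lambda)\qquad\text{for all }k\ne j,$$
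so $j$ is $\epsilon$-optimal. The same argument applies to step 5. Hence the algorithm is $(\epsilon,\delta)$-correct.

Let $\mathcal G$ be the event from the proof of Theorem 2, for the run in step 2. By (8), $P(\mathcal G^c)\le1/(4K)$. So $\mathcal G\cap\mathcal G'$ has probability at least $1-1/(2K)$. On this event, the test in step 4 succeeds whenever it is reached, because
$$W_k\le Q_k\big(\lambda-\tfrac13g(\hat n_k)\big)\le V_k(\hat n_k)\le V_j(N)\le Q_j\big(\lambda-\tfrac23\epsilon\big)\le W_j.$$
Only one of steps 4 and 5 is then executed. This proves the statements on the number of rounds.

We next count the samples on $\mathcal G\cap\mathcal G'$. By (11), step 2 uses at most $364\,rL_0(1+\ln M)M^\alpha\ell H$ samples.

For step 4, there are two cases. If $\hat n_k$ is the smallest depth, then $\hat n_k\le4N/M$. Otherwise $V_k(\hat n_k/4)>V_j(N)\ge x^*$, and (9) gives $\hat n_k\le4n_k$. Therefore
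$$N+\sum_{k\ne j}\hat n_k\le N+4KN/M+4S\le9S,$$
and step 4 uses $O(L_1H)$ samples.

Step 5 uses $O(L_1Kh)$ samples. On $\mathcal G\cap\mathcal G'$, it is reached only if Algorithm 1 has not stopped in $r-1$ rounds. In that case (10) gives $Kh\le M^{y_r}H\le M^\alpha H$.

Outside $\mathcal G\cap\mathcal G'$, the total number of samples is $O((L_0+L_1)Kh)$. This event has probability at most $1/(2K)$, so it contributes $O((L_0+L_1)H)$ to the expectation. The bound follows from $L_0=O(\ln K)$, $L_1=O(\ell\ln K)$ and $M\le K$. □

Taking $\alpha=\alpha_r(\beta)+1/\ln M$ in Theorem 3, and combining it with Theorem 1, gives the main result.

**Corollary 1.** *For $\lambda\le1/2$ and $K\ge800(r+1)^5$,*
$$c\,r^{-14}\,M^{\alpha_r(\beta)}\ \le\ \rho_r\ \le\ 3C_0\,r(\ln K)^2\,M^{\alpha_r(\beta)}.$$

## 5 Evaluation of the Exponents

Suppose that $c_1,\dots,c_{t-1}$ are non-negative. Since they are non-increasing, the positive terms of the sum in (3) are the last ones. Hence
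$$y_t=\min\Big\{1,\ \min_{2\le m<t}\frac{c_{t-1}+\dots+c_{t-m}}{m-1}\Big\}. \tag{12}$$
By monotonicity, any $a$ for which $c_r=0$ equals $\alpha_r$. Each row of Table 1 can therefore be checked directly from (12).

| $r$ | $\alpha_r$ | $(c_1,\dots,c_r)$ at $a=\alpha_r$ | Attainable for means |
|---|---|---|---|
| 1 | $1$ | $(0)$ | $1$ |
| 2 | $1$ | $(0,0)$ | $1/2$ |
| 3 | $2/3$ | $(1,1,0)/3$ | $1/3$ |
| 4 | $4/7$ | $(3,3,2,0)/7$ | $1/4$ |
| 5 | $12/23$ | $(11,11,10,4,0)/23$ | $1/5$ |
| 6 | $9/19$ | $(10,10,10,6,3,0)/19$ | $1/6$ |

**Table 1.** Optimal exponents and schedules for $\beta=0$. The last column is the exponent of $\epsilon^{-2}$ obtained in [5].

The definition also gives $\alpha_1(\beta)=1$, $\alpha_2(\beta)=(1-\beta)_+$ and $\alpha_3(\beta)=\frac23(1-\beta)_+$. For larger $r$ we have the following bounds.

**Proposition 1.** *For $r\ge3$ and $\beta\ge0$,*
$$\frac1{\sqrt r}\le\alpha_r\le\frac1{\sqrt r-3/2},\qquad(\alpha_r-\beta)_+\le\alpha_r(\beta)\le(\alpha_{r-1}-\beta)_+.$$

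*Proof.* For $n\ge1$ and $u\ge0$, let $\varphi_n(u)=(1+\sqrt n-\sqrt{n+u})_+$. This function is convex, equals 1 at zero, and vanishes for $u\ge2\sqrt n+1$. Its integral is $\sqrt n+\frac13$, and $\varphi_n(u)\ge1-u/2$. The trapezoid and midpoint inequalities for convex functions give
$$\sqrt n-\tfrac16\le\sum_{i\ge1}\varphi_n(i)\le\int_{1/2}^\infty\varphi_n(u)\,du\le\sqrt n+\tfrac13-\tfrac7{16}<\sqrt n. \tag{13}$$
In both inductions below, $1\le t\le r$ and $n=r-t+1$.

First take $a=1/\sqrt r$. We show by induction on $t$ that $y_t\ge a\sqrt n$. For $y=a\sqrt n\le1$, the induction hypothesis and (13) give
$$\sum_{i<t}(y-c_i)_+\le a\sum_{i\ge1}\varphi_n(i)\le y.$$
So $y\in I_t$, as required. Thus $y_r(a)\ge a$, and $\alpha_r\ge a$ by monotonicity.

Next take $a=1/(\sqrt r-\frac32)$. We show by induction that $y_t\le y$, where now $y=a(\sqrt n-\frac12)$. If $\sqrt n\ge\sqrt r-1$, then $y\ge1$ and this is immediate. Otherwise $t-1=r-n>2\sqrt n+1$, so the induction hypothesis and (13) give
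$$\sum_{i<t}(y-c_i)_+\ge a\sum_{i\ge1}\varphi_n(i)>y.$$
Hence $y\notin I_t$. Since $I_t$ is either empty or equal to $[0,y_t]$, it follows that $y_t\le y$. Thus $y_r(a)\le a/2$, and $\alpha_r\le a$.

For the second pair of inequalities, note that $\alpha+\beta<\alpha_r$ implies $y_r(\alpha+\beta)>\alpha+\beta\ge\alpha$. On the other hand, $\alpha+\beta>\alpha_{r-1}$ implies, by monotonicity, that $c_{r-1}<0$ at $a=\alpha+\beta$. In that case $y_r(\alpha+\beta)=0$. □

**Corollary 2.** *Fix $\lambda\le1/2$ and $\delta$, let $K=\lceil N\rceil$, and let $\epsilon\to0$. For an overhead that is polylogarithmic in $1/\epsilon$, a number of rounds of order*
$$\left(\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\right)^2$$
*is necessary and sufficient.*

*Proof.* Here $M=N$. For necessity, we may assume that $r\le(\ln M)^2$, so Theorem 1 applies when $\epsilon$ is small. By Proposition 1, $\rho_r\ge c\,r^{-14}M^{1/\sqrt r}/\ell$. A polylogarithmic overhead therefore forces $\sqrt r=\Omega(\ln M/\ln\ln M)$.

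For sufficiency, take $r=\lceil(\ln M/\ln\ln M)^2\rceil$. When $\epsilon$ is small, $\alpha_r(\beta)\le\alpha_r\le2/\sqrt r$, so $M^{\alpha_r(\beta)}\le(\ln M)^2$. The claim follows from Corollary 1. □

## 6 Conclusion

We have determined the exponent of the loss that $r$ rounds of feedback impose on the sample complexity bound of [4], for $\lambda\le1/2$ and every confidence level. It is attained by a rank-based version of Max-Q with a fixed budget schedule, followed by a verification round.

One case is not fully resolved. If $\beta>0$ and the algorithm must stop within $r\ge2$ rounds with probability one, our results place the exponent between $\alpha_r(\beta)$ and $\min\{\alpha_r,\alpha_{r-1}(\beta)\}$. Finding its exact value, and reducing the factors in $r$ and $\ln K$, are left for future work.
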